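# CliqueGDP: Sample-Optimal Private Data Release in a Gaussian Model of Incomplete Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Private release of neural features is expected to benefit from Neural Collapse, but real features collapse only partly. We determine how well any release can do in a Gaussian model with $K$ classes, dimension $d\ge(\ln K)^2$ and within-class cosine similarity $\rho\in(0,1)$. Privacy is $\mu$-Gaussian Differential Privacy (GDP) for adding or removing a record. For fixed $\rho,\mu$ and $K\to\infty$, the critical number of records per class for vanishing classification error is

$$N^*\sim\frac{\sqrt{\max\{\rho,1-\rho\}}}{\rho}\cdot\frac{\sqrt{2\ln K}}{\mu}.$$

The lower bound covers every $\mu$-GDP algorithm. The upper bound comes from a new mechanism, tuned to $\rho$, which is exactly $\mu$-GDP on all datasets and strictly improves on noisy class sums. In the limit $d\to\infty$ we also find the exact threshold of NeuroMixGDP with its best downstream classifier. After optimal tuning, it can be improved by a factor of at most $\sqrt{128/27}\approx2.18$, with equality at $\rho=1/2$. Finally, we disprove the privacy guarantee claimed for NeuroMixGDP with Hierarchical Sampling: at class sampling rate $p$, its asymptotic GDP parameter grows like $1/\sqrt p$.

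## 1 Introduction

A private data release lets analysts train classifiers without further access to the records. Building on DPMix [1], Li, Cao and Yao [2] proposed NeuroMixGDP, which publishes noisy averages of randomly sampled neural features and their labels. Its motivation is Neural Collapse (NC) [3], in which the features of each class concentrate at a vertex of a regular simplex. They derived a "sweet spot" for the mixup degree in linear regression. With Hierarchical Sampling (HS), they also reported higher accuracy than DPSGD when there are many classes.

These results leave open how much better a release could be at classification. Wang et al. [4] bounded the error of noisy gradient descent under approximate NC, but such bounds do not identify the best algorithm. The question is most delicate when the variation within a class is comparable to the distance between classes, because the direction of each class must then be learned from records that differ substantially. ***This paper makes three contributions in a Gaussian model of that regime.***

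First, we find the optimal sample size over all GDP algorithms, including its leading constant, as the number of classes grows (Section 3.2). A unit feature has squared length $\rho$ along its class mean and $1-\rho$ orthogonal to it. Noisy class sums pay for the sum of these two terms. We prove that every algorithm must pay for their maximum, and construct a mechanism, **CliqueGDP**, which pays for nothing more (Sections 2 and 3.1). The binding constraint therefore changes at $\rho=1/2$.

Second, we compute the exact classification threshold of NeuroMixGDP in the high-dimensional limit, for every fixed choice of its noise scales (Section 3.3). This measures its distance from the optimum.

Third, we show that HS does not have the privacy claimed in [2] (Section 4). Making the selected classes visible is the purpose of HS, and an attacker can use that information too.

## 2 CliqueGDP: Stable Centers and Tail Envelopes

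Two datasets are *neighbors* if one is obtained from the other by adding a record. Write

$$H_\epsilon(P,Q)=\sup_E\,[P(E)-e^\epsilon Q(E)],\qquad \delta_\mu(\epsilon)=\Phi\Big(-\frac\epsilon\mu+\frac\mu2\Big)-e^\epsilon\Phi\Big(-\frac\epsilon\mu-\frac\mu2\Big).$$

A mechanism is $\mu$-GDP if and only if its output laws on every ordered pair of neighbors satisfy $H_\epsilon\le\delta_\mu(\epsilon)$ for all $\epsilon\ge0$ [5].

We treat each class separately, so in this section $S$ is an arbitrary finite multiset of unit vectors. The noisy sum $b\sum_{x\in S}x+\mathcal N(0,I)$ is $\mu$-GDP only for $b\le\mu$. Our aim is to imitate it on typical inputs for any fixed

$$0<b<\mu/\sqrt{\bar\rho},\qquad \bar\rho=\max\{\rho,1-\rho\}.$$

**Definition 2.1.** Given $\rho$ and a target class size $N$, two records are *compatible* if $|\langle x,x'\rangle-\rho|\le1/N$. A *clique* is a collection of pairwise compatible records. The *defect* of $S$ is

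$$D(S)=\max\{0,\ |S|-N,\ N-\text{(size of a largest clique in }S)\}.$$

The defect changes by at most 1 between neighbors. Fix constants $b\sqrt{\bar\rho}<\mu_0<\mu_1<\mu_2<\mu$, and $\eta\in(0,1)$ so small that

$$(1+\eta)\mu_0+2\eta\le\mu_1,\qquad 1-4\eta/\mu_0\ge\mu_0/\mu_1. \tag{1}$$

Set $M=N^{0.9}$, $\kappa=N^{0.6}$, $W=N^{1.7}$, $\Lambda=\eta^2M^2/4$ and $u_0=bN\rho$.

**Reducing sensitivity via a stable center.** Let $n_S(x)$ count the records of $S$ compatible with $x$, and put

$$\omega_S(x)=\operatorname{clip}_{[0,1]}\Big(\frac{4n_S(x)}N-2\Big),\qquad \psi(u)=\operatorname{clip}_{[0,(1+\eta)b]}\Big(b+\frac{u_0-u}{\kappa}\Big).$$

The *center* $v(S)$ solves

$$v=\sum_{x\in S}\omega_S(x)\,\psi(\langle v,x\rangle)\,x. \tag{2}$$

Since $\psi$ is nonincreasing, (2) is the stationarity equation of a strongly convex function and has a unique solution. When the defect is small, the existing records hold $v$ in place along the class mean. A new record then moves it by only about $b\sqrt{1-\rho}$.

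**Controlling rare outputs via an envelope.** Exact GDP also requires a likely output of $S$ to become unlikely at a Gaussian rate as records are deleted. For a nonempty clique $B\subseteq S$, define

$$k(B,S)=\big(\max\{N-|B|,\,|S|-N\}-2M\big)_+,$$

$$\Gamma_{B,S}(z)=bN\min\Big\{u_0+3M,\ \min_{x\in B}\langle z,x\rangle\Big\}-\frac{\rho b^2N^2}2+W-\frac{\mu_0^2k(B,S)^2}2.$$

With $\varphi$ the standard Gaussian density, the *envelope* is

$$U_S(z)=\varphi(z)\exp\Big(\max\big\{0,\ \max_B\Gamma_{B,S}(z)\big\}\Big).$$

Deleting a record never decreases the inner minimum, so the envelope pays only for the change in $k$. This needs $\mu_0>b\sqrt\rho$. The center governs typical outputs and the envelope governs rare ones, which is why the two costs do not add.

> **Algorithm 1: CliqueGDP**
>
> For each class, let $S$ be its features, normalized to unit length.
>
> 1. Set $\pi_S=\Phi(\sqrt{\ln N}-\eta D(S))$ and $\varphi_S(z)=\varphi(z-v(S))$.
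> 2. Set $g_S=\max\{\pi_S\min(\varphi_S,U_S),\ e^{-\Lambda}U_S\}$.
> 3. Release a vector drawn from the sub-probability density $g_S$. With the remaining probability, release $\bot$.

## 3 Gaussian Differential Privacy and Optimal Sample Size

### 3.1 Privacy Guarantee of Algorithm 1

**Theorem 3.1.** *Fix $\rho\in(0,1)$, $\mu>0$ and $0<b<\mu/\sqrt{\bar\rho}$. For all sufficiently large $N$ and every $d$, Algorithm 1 is well defined and $\mu$-GDP on all datasets. If a class $S$ is a clique of size $N$, its output is within total variation $o(1)$ of $\mathcal N(v(S),I)$, and*

$$\Big\|v(S)-b\sum_{x\in S}x\Big\|=O(N^{3/4}).$$

The proof is in Appendix C. The sum has length of order $N$, so the error term is negligible.

### 3.2 Characterizing the Threshold under Incomplete Collapse

**Problem Setup.** Each class $k\in[K]$ has $N$ training features

$$x_{k,i}=\sqrt\rho\,\theta_k+\sqrt{1-\rho}\,\xi_{k,i}.$$

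The test label $y$ is uniform on $[K]$, and the test feature is $x=\sqrt\rho\,\theta_y+\sqrt{1-\rho}\,\xi$. All the $\theta$'s and $\xi$'s are independent $\mathcal N(0,I_d)$ vectors. As $d\to\infty$, the rescaled class means approach a regular simplex and two features of one class have cosine $\rho$. Exact collapse corresponds to $\rho=1$.

An algorithm maps the training set to an output $O$, which may be a dataset or a trained model. A classifier $h$ has accuracy $\mathrm{Acc}=\mathbb P(h(O,x)=y)$. We fix $\rho\in(0,1)$ and $\mu>0$, and let $K\to\infty$ with

$$N\mu/\sqrt{2\ln K}\to s\in(0,\infty). \tag{3}$$

**Main Result.** Let $s^*=\sqrt{\bar\rho}/\rho$.

**Theorem 3.2.** *In the above model, under (3):*

*(a) If $s>s^*$ and $d\ge(\ln K)^2$, then Algorithm 1, with a suitable $b$ and a linear classifier, has $\mathrm{Acc}\to1$.*

*(b) In any dimension, every $\mu$-GDP algorithm and every classifier satisfy*

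$$\mathrm{Acc}\to0\quad\text{if }s<1/\sqrt\rho,\qquad\text{and}\qquad\limsup\mathrm{Acc}\le\frac{s^2\rho^2}{1-\rho}.$$

*In particular, the error cannot vanish if $s<s^*$.*

The proof is in Appendix D.

**Remark 3.3.** For $\rho\ge1/2$, the optimal accuracy jumps from 0 to 1 at $s^*$. Part (b) uses only the Rényi bounds $D_\alpha\le\alpha\mu^2/2$ for $1\le\alpha\le\sqrt{2\ln K/\rho}/\mu$, so it also covers $(\mu^2/2)$-zCDP.

**Comparison with Wang et al. [4].** Their main estimator is one step of noisy gradient descent, which is a noisy sum of labeled features. In our model, noisy class sums with the classifier of Theorem 3.2(a) have threshold $1/\rho$ (Appendix D.1). They are therefore suboptimal for every $\rho\in(0,1)$, by exactly the factor $1/\sqrt{\bar\rho}\le\sqrt2$.

### 3.3 The Threshold of NeuroMixGDP

NeuroMixGDP clips the $n=NK$ features to norm 1 and releases $T$ independent rows. Each row includes each record independently with probability $m/n$. After multiplication by $m$, a row is the sum of the selected features plus $\mathcal N(0,\sigma_x^2I)$, together with the sum of their one-hot labels plus $\mathcal N(0,\sigma_y^2I)$. The calibration for asymptotic $\mu$-GDP in [2] is

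$$m=\frac{\nu n}{\sqrt T},\qquad \mu^2=\nu^2\big(e^{1/\sigma_x^2+1/\sigma_y^2}-1\big),\qquad\lambda=\frac{\sigma_y}{\sigma_x}. \tag{4}$$

**Theorem 3.4.** *Fix $\nu,\lambda>0$ and let $T\ge K$. In the model of Section 3.2, let first $d\to\infty$ and then $K\to\infty$ under (3). Define $\chi>0$ by*

$$\chi^2=\frac{(e^{\rho^2/\sigma_x^2}-1)(e^{1/\sigma_y^2}-1)}{e^{1/\sigma_x^2+1/\sigma_y^2}-1}.$$

*The best accuracy obtainable from NeuroMixGDP tends to 1 if $s>1/\chi$ and to 0 if $s<1/\chi$. Moreover,*

$$s_{\rm mix}:=\inf_{\nu,\lambda}\frac1\chi=\frac1\rho\,(1-\rho^2)^{-(1-\rho^2)/(2\rho^2)},\qquad 1<\frac{s_{\rm mix}}{s^*}\le\sqrt{\frac{128}{27}},$$

*with equality on the right at $\rho=1/2$.*

The proof is in Appendix E.

**Remark 3.5.** For fixed $\lambda$, $\chi$ vanishes both as $\nu\to0$ and as $\nu\to\infty$, so classification has its own sweet spot. If $\lambda$ is tuned as well, the sweet spot disappears: the infimum is approached only as $\nu\to0$.

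*Table 1: Critical values of $s$, computed from the formulas above. The regression sweet spot $\nu^*$ of [2] maximizes $\nu\ln(1+\mu^2/\nu^2)$.*

| Method | $\rho=1/4$ | $\rho=1/2$ | $\rho=3/4$ |
|---|---|---|---|
| NeuroMixGDP, $\nu=\nu^*$, $\lambda=1$ | 7.94 | 3.82 | 2.39 |
| NeuroMixGDP, best tuning | 6.49 | 3.08 | 1.84 |
| Noisy class sums | 4.00 | 2.00 | 1.33 |
| **CliqueGDP and the lower bound** | **3.46** | **1.41** | **1.15** |

## 4 Attacking NeuroMixGDP-HS

For each row, HS first selects every class independently with probability $p$. It then includes each record of a selected class with probability $m/(np)$. It is claimed in [2] that calibration (4) still gives asymptotic $\mu$-GDP. As in that analysis, we treat $n$ as a public parameter.

**Proposition 4.1.** *Fix $K\ge2$, $d>K$, $p\in(0,1)$ and the parameters $\mu,\nu,\lambda$, and let $T=n\to\infty$. There are neighboring datasets and a statistic of the HS release whose limit laws on them are $\mathcal N(0,1)$ and $\mathcal N(\mu_{\rm HS},1)$, where*

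$$\mu_{\rm HS}=\nu\sqrt{(e^{1/\sigma_x^2}-1)/p}.$$

*Hence HS is not asymptotically $\mu'$-GDP for any $\mu'<\mu_{\rm HS}$. It is asymptotically $(\mu/\sqrt p)$-GDP.*

The proof is in Appendix F. At $\nu=\nu^*$ and $\lambda=1$ we have $\mu_{\rm HS}\approx\mu/\sqrt{3.22\,p}$. The claim then fails for every $p\le0.3$, and by a factor of about 3.9 at $p=0.02$.

The subsampling proof in [2] treats the inclusion of the new record as independent of the other inclusions. In fact, all records of a class share its selection bit. The comparison of HS with DPSGD in [2] is therefore not established at equal privacy.

## 5 Conclusion

In a Gaussian model with many classes, the sample cost of GDP classification is determined by the larger of the between-class and within-class components of a feature. CliqueGDP attains this cost, while noisy class sums and NeuroMixGDP miss it by explicit factors. Hierarchical Sampling needs a corrected privacy calibration before its utility can be compared with these methods.

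## Appendix A: Related Works

**Private learning from collapsed features.** The closest analysis is [4], which gives error bounds for noisy gradient descent, including a multiclass result under exact collapse. Private class prototypes are studied in [6]. We know of no earlier result giving the optimal constant over all algorithms at a fixed $\rho<1$.

**Private means.** The estimators of [7, 8] adapt their noise to the spread of the data, up to constant or logarithmic factors. Such losses would erase the gain in Theorem 3.1. Gaussian noise is asymptotically optimal among additive mechanisms at a given sensitivity [9]. Our mechanism lies outside that class.

**Borrowed ideas.** The weights $\omega_S$ follow FriendlyCore [8], and $\pi_S$ is a propose-test-release gate [10]. The envelope is inspired by inverse sensitivity [11] and private extension [12]. The new step is to combine them with no loss in the leading GDP constant. Our lower bounds use the packing [13] and fingerprinting [14, 15] methods, sharpened by Gaussian functional inequalities. That cluster sampling can fail to amplify privacy was shown in [16]. Proposition 4.1 quantifies this effect for HS.

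## Appendix B: Limitations

The utility results assume balanced classes and isotropic Gaussian variation. The parameter $\rho$ corresponds to a ratio of covariance traces, and differs from the pseudoinverse NC metric measured in [2]. Algorithm 1 takes $\rho$ and $N$ as public inputs and requires very large $N$. We make no claim about its running time or practical performance.

For $\rho<1/2$ and $1/\sqrt\rho<s<s^*$, we bound the optimal accuracy away from 1 but do not determine it. Proposition 4.1 is asymptotic, and we have not recomputed the privacy of the individual experiments in [2].

## Appendix C: Proof of Theorem 3.1

Neighbors differ in one class, and the classes are released independently. It therefore suffices to treat one class. Throughout, $N$ is large and constants depend only on the fixed parameters. Call $S$ *regular* if $D(S)\le M+1$.

Let $B$ be a clique with $\Omega(N)\le|B|\le3N$, with mean $\bar x_B$. Let $R_B$ be the matrix with rows $x-\bar x_B$ for $x\in B$. The Gram matrix of $B$ is $(1-\rho)I+\rho\mathbf 1\mathbf 1^\top+E$, where $|E_{ij}|\le1/N$ and so $\|E\|_{\rm op}\le3$. Therefore, for $x\in B$ and nonempty $C\subseteq B$,

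$$\langle x,\bar x_B\rangle=\rho+O(1/N),\quad\|\bar x_B\|^2=\rho+O(1/N),\quad\|R_B\|_{\rm op}\le2,\quad\|\bar x_C-\bar x_B\|\le\frac2{\sqrt{|C|}}. \tag{5}$$

The last bound follows from $\bar x_C-\bar x_B=R_B^\top\mathbf 1_C/|C|$.

### C.1 Stability of the Center

**Lemma C.1.** *Let $S$ be regular and let $B\subseteq S$ be a clique with $|B|\ge N-M-1$. Put $v_B=bN\bar x_B$.*

*(i) We have $\|v(S)-v_B\|=O(N^{3/4})$. All but $O(M)$ records $x\in B$ satisfy $|\langle v(S),x\rangle-u_0|\le\eta b\kappa$.*

*(ii) If $S'=S\cup\{x_0\}$ is also regular, then $\|v(S')-v(S)\|\le(1+\eta)b\sqrt{1-\rho}+o(1)$.*

*Proof.* Put $J=S\setminus B$, so $|J|\le2M+2$. All records of $B$ have weight 1. A record $x$ of positive weight is compatible with every member of some $C\subseteq B$ with $|C|\ge N/3$. By (5), it satisfies

$$\langle x,\bar x_B\rangle=\rho+O(N^{-1/2}),\qquad\|x-\bar x_B\|^2=1-\rho+o(1). \tag{6}$$

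(i) Let $w=v(S)-v_B$, $u_x=\langle v_B,x\rangle$ and $t_x=\langle w,x\rangle$. Subtracting $v_B$ from (2) and taking the inner product with $w$ gives

$$\|w\|^2+\sum_{x\in B}\Big(\frac{bN}{|B|}-\psi(u_x+t_x)\Big)t_x=\sum_{x\in J}\omega_S(x)\psi(u_x+t_x)\,t_x.$$

A positive term on the right has $u_x=u_0+O(\sqrt N)$ by (6), and $u_x+t_x<u_0+b\kappa$. Thus $t_x=O(\kappa)$, and the right side is at most $O(M\kappa)$.

For $x\in B$ we have $u_x=u_0+O(1)$, so $bN/|B|-\psi(u_x)=O(M/N)$. Let $\ell(t)=\min\{t^2/\kappa,|t|\}$. The function $\psi$ is nonincreasing and has slope $-1/\kappa$ within $\eta b\kappa$ of $u_0$. Hence $(\psi(u_x)-\psi(u_x+t))\,t\ge c\,\ell(t)$ for a constant $c>0$. Each summand on the left is therefore at least

$$c\,\ell(t_x)-O(M/N)|t_x|\ \ge\ \tfrac c2\,\ell(t_x)-O(\kappa M^2/N^2).$$

Here we used $M/N\to0$ when $|t_x|\ge\kappa$, and the AM–GM inequality otherwise. Summing,

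$$\|w\|^2+\tfrac c2\sum_{x\in B}\ell(t_x)=O(M\kappa)=O(N^{3/2}).$$

This bounds $\|w\|$ and shows that only $O(M)$ records of $B$ have $|t_x|>\eta b\kappa/2$.

(ii) Let $e=v(S')-v(S)$. Apply (i) to both datasets with the same $B$. It gives $Z\subseteq B$ with $|Z|\ge N/2$ on which both projections lie in the linear part of $\psi$. The weights are unchanged on $B$ and change by at most $4/N$ on $J$. Subtract the two equations (2), take the inner product with $e$, and use monotonicity of $\psi$ outside $Z$:

$$\|e\|^2+\frac1\kappa\sum_{x\in Z}\langle e,x\rangle^2\le O(M/N)\|e\|+(1+\eta)b\,\omega_{S'}(x_0)\,|\langle e,x_0\rangle|. \tag{7}$$

If $\omega_{S'}(x_0)=0$, we are done. Otherwise (7) gives $\|e\|=O(1)$, and then $\langle e,\bar x_Z\rangle^2=O(\kappa/N)=o(1)$. By (5), and (6) applied in $S'$,

$$|\langle e,x_0\rangle|\le\|e\|\,\|x_0-\bar x_Z\|+o(1)\le\sqrt{1-\rho}\,\|e\|+o(1).$$

Substituting this into (7) proves the claim. ∎

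### C.2 Properties of the Envelope

**Lemma C.2.** *For every $S$, $\int U_S\le e^{2W}$. For all neighbors $S,S'$ and all $\epsilon\ge\mu_0^2/2$,*

$$\int(U_S-e^\epsilon U_{S'})_+\le\exp\Big(2W-\tfrac12\big(\epsilon/\mu_0-\mu_0/2\big)^2\Big).$$

*Proof.* Call $B$ *active* if $\Gamma_{B,S}$ is positive somewhere, and write $k=k(B,S)$. An active clique has $\mu_0^2k^2\le\rho b^2N^2+o(N^2)$. Since $\mu_0>b\sqrt\rho$, this forces $k\le(1-c)N$ for a constant $c>0$. Hence $|B|\ge cN/2$ and $|S|\le3N$, and there are at most $2^{3N}$ active cliques.

Bounding the minimum in $\Gamma_{B,S}$ by $\langle z,\bar x_B\rangle$ and using (5),

$$\int\varphi\,e^{\Gamma_{B,S}}\le\exp\Big(\frac{b^2N^2(\|\bar x_B\|^2-\rho)}2+W-\frac{\mu_0^2k^2}2\Big)\le e^{W+O(N)-\mu_0^2k^2/2}. \tag{8}$$

Summing over active cliques gives the first claim.

Suppose $U_S(z)>e^\epsilon U_{S'}(z)$. Since $U_{S'}\ge\varphi$, the maximum defining $U_S(z)$ is attained by an active $B$. The clique $B'=B\cap S'$ is nonempty, has $k(B',S')\le k+1$, and has no smaller minimum projection. Therefore $\epsilon<\mu_0^2(2k+1)/2$, that is, $\mu_0k>\epsilon/\mu_0-\mu_0/2$. Summing (8) over these cliques gives the second claim. ∎

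**Lemma C.3.** *If $S$ is regular, then $\int(\varphi_S-U_S)_+\le3e^{-2M^2}$.*

*Proof.* Let $B$ be a largest clique. Write $z=v_B+w+\zeta$, where $w=v(S)-v_B$ and $\zeta\sim\mathcal N(0,I)$. By Gaussian concentration, with probability at least $1-3e^{-2M^2}$,

$$\langle\zeta,w\rangle\le2M\|w\|,\qquad\langle\zeta,\bar x_B\rangle\le2M,\qquad\|R_B\zeta\|\le\|R_B\|_F+4M.$$

It suffices to show $U_S(z)\ge\varphi_S(z)$ on this event.

By (5), both $\|R_B\|_F$ and $\|R_Bv_B\|$ are $O(\sqrt N)$. With Lemma C.1, this gives $\|R_Bz\|=O(M)$ and $\langle z,\bar x_B\rangle\le u_0+3M$. Thus only $O(M^2/\kappa^2)=o(M)$ records of $B$ satisfy $\langle z,x\rangle<\langle z,\bar x_B\rangle-\kappa$. Deleting them leaves a clique $B'$ with $k(B',S)=0$, so

$$\ln\frac{U_S(z)}{\varphi(z)}\ge\langle z,v_B\rangle-\frac{\rho b^2N^2}2+W-bN\kappa.$$

On the other hand,

$$\ln\frac{\varphi_S(z)}{\varphi(z)}=\langle z,v_B\rangle-\frac{\|v_B\|^2}2+\langle\zeta,w\rangle+\frac{\|w\|^2}2\le\langle z,v_B\rangle-\frac{\rho b^2N^2}2+O(N^{1.65}).$$

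The claim follows because $W=N^{1.7}$ and $N\kappa=N^{1.6}$. ∎

### C.3 Exact GDP

Let $P_S$ be the output law. By Lemma C.2, $\int g_S\le\Phi(\sqrt{\ln N})+e^{2W-\Lambda}\le1-1/N$. So $P_S$ is well defined and $P_S(\bot)\ge1/N$.

Let $Q_S$ output $\mathcal N(v(S),I)$ with probability $\pi_S$, and $\bot$ otherwise. For regular $S$, Lemmas C.2 and C.3 give

$$\mathrm{TV}(P_S,Q_S)\le3e^{-2M^2}+e^{2W-\Lambda}\le e^{-\eta^2M^2/5}. \tag{9}$$

Together with Lemma C.1(i), this proves the assertion about cliques of size $N$.

Now fix neighbors $S,S'$. At least one of two cases holds.

* **Both are regular.** Then $Q_S$ and $Q_{S'}$ are the same post-processing of Gaussian vectors with identity covariance and means $(\eta D(S),v(S))$ and $(\eta D(S'),v(S'))$. By Lemma C.1(ii) and (1), these means are within distance $\mu_1$. Hence $H_\epsilon(Q_S,Q_{S'})\le\delta_{\mu_1}(\epsilon)$.
* **Both have defect at least $M$.** Then $\pi_S,\pi_{S'}\le e^{-\Lambda}$, so $g_S=e^{-\Lambda}U_S$ and $g_{S'}=e^{-\Lambda}U_{S'}$. Both laws are within total variation $e^{-\eta^2M^2/5}$ of the point mass at $\bot$.

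Differentiation gives $\partial_t\delta_t(\epsilon)=\Phi'(\epsilon/t-t/2)$. Integrating over $[\mu_2,\mu]$ yields a constant $c_0>0$ such that

$$\delta_\mu(\epsilon)\ge\delta_{\mu_1}(\epsilon)+c_0e^{-\epsilon^2/(2\mu_2^2)}\qquad\text{for all }\epsilon\ge0. \tag{10}$$

We bound $H_\epsilon(P_S,P_{S'})$ by the right side of (10). Put $\epsilon_0=\mu_0\eta M/2$.

**Small $\epsilon$.** Suppose $\epsilon\le\epsilon_0$. In both cases,

$$H_\epsilon(P_S,P_{S'})\le\delta_{\mu_1}(\epsilon)+(1+e^\epsilon)e^{-\eta^2M^2/5}.$$

The last term is at most $c_0e^{-\eta^2M^2/8}\le c_0e^{-\epsilon^2/(2\mu_2^2)}$.

**Large $\epsilon$.** Suppose $\epsilon>\epsilon_0$. The output $\bot$ contributes nothing, since $e^\epsilon P_{S'}(\bot)>1$. In the regular case, the definition of $g_S$ gives, pointwise,

$$(g_S-e^\epsilon g_{S'})_+\le(\pi_S\varphi_S-e^\epsilon\pi_{S'}\varphi_{S'})_++(\pi_SU_S-e^\epsilon\pi_{S'}U_{S'})_++(U_S-e^\epsilon U_{S'})_+.$$

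In the other case, the third term alone is an upper bound.

The first term integrates to at most $\delta_{\mu_1}(\epsilon)$. For the second, $(\ln\Phi)'(t)\le1+\max\{-t,0\}$ gives $|\ln(\pi_S/\pi_{S'})|\le2\eta^2M$. By (1), $\epsilon-2\eta^2M\ge(\mu_0/\mu_1)\epsilon$. Lemma C.2 therefore bounds the integral of the last two terms by

$$2\exp\Big(2W-\tfrac12(\epsilon/\mu_1-\mu_0/2)^2\Big)\le c_0e^{-\epsilon^2/(2\mu_2^2)}.$$

This holds uniformly in $\epsilon>\epsilon_0$, because $W=o(\epsilon_0^2)$ and $\mu_1<\mu_2$. By (10), the mechanism is $\mu$-GDP. ∎

## Appendix D: Proof of Theorem 3.2

### D.1 Achievability

Choose $\mu/(s\rho)<b<\mu/\sqrt{\bar\rho}$, and let $z_k$ be the output for class $k$. Predict the class maximizing $\langle z_k,x\rangle/\|z_k\|$, where $\bot$ has score $-\infty$.

For $k\ne y$, the standard Gaussian vector $x$ is independent of $z_k$. By a union bound, all wrong scores are at most $\sqrt{2\ln K}$ with probability $1-o(1)$.

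Consider the $N$ training features of class $y$ together with $x$. By Bernstein's inequality, the cosine of a given pair differs from $\rho$ by more than $1/N$ with probability $O(e^{-cd/N^2})$. Since $N^2=O(\ln K)$ and $d\ge(\ln K)^2$, their normalizations form a clique with probability $1-o(1)$.

By Theorem 3.1, we may replace $z_y$ by $v+\zeta$, where $\zeta$ is an independent standard Gaussian vector. Here $\|v\|=O(N)=o(\sqrt d)$ and $\langle v,x/\|x\|\rangle=bN\rho+o(N)$. Both $\|z_y\|$ and $\|x\|$ are $(1+o_P(1))\sqrt d$. The correct score is thus

$$(1+o_P(1))\,bN\rho=(bs\rho/\mu+o_P(1))\sqrt{2\ln K}.$$

Since $bs\rho/\mu>1$, part (a) follows.

For noisy class sums, the same calculation applies with $b=\mu$. The wrong directions are independent and uniform on the sphere, so their largest score is $(1+o_P(1))\sqrt{2\ln K}$. This gives the threshold $1/\rho$.

### D.2 Gaussian Inequalities

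Let $\gamma=\mathcal N(0,I_d)$ and $\mathsf Tf(\theta)=\mathbb Ef(\sqrt\rho\,\theta+\sqrt{1-\rho}\,\xi)$. We use three standard facts [17, Chapter 5].

* *Hypercontractivity:* $\|\mathsf Tf\|_{L^r(\gamma)}\le\|f\|_{L^{1+\rho(r-1)}(\gamma)}$ for $r>1$.
* *Log-Sobolev inequality:* $\mathrm{KL}(P\|\gamma)\le\frac12\mathbb E_P\|\nabla\ln(dP/d\gamma)\|^2$.
* *Entropy decay:* $\mathrm{KL}(P\mathsf T\|\gamma)\le\rho\,\mathrm{KL}(P\|\gamma)$.

Also, $\mu$-GDP implies $D_\alpha\le\alpha\mu^2/2$ between neighbors for all $\alpha\ge1$ [5]. We include any randomness of $h$ in $O$.

### D.3 The Between-Class Bound

Suppose $s<s_1<1/\sqrt\rho$. Let $E_k=\{x:h(O,x)=k\}$ and $f_k=\mathsf T\mathbf 1_{E_k}$, so that $\mathrm{Acc}=K^{-1}\sum_k\mathbb Ef_k(\theta_k)$. For $\beta,\tau\in(0,1)$, define the event

$$F_k=\{\gamma(E_k)\le K^{\tau-1},\ f_k(\theta_k)\ge\beta\}.$$

At most $K^{1-\tau}$ classes violate the first condition. Hence $\mathrm{Acc}\le K^{-\tau}+\beta+\max_k\mathbb P(F_k)$.

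Let $\mathbb P_j$ be the joint law when the algorithm receives only the first $j$ records of class $k$, together with all other classes. Under $\mathbb P_0$, $O$ is independent of $\theta_k$. Markov's inequality and hypercontractivity give

$$\mathbb P_0(F_k)\le\beta^{-r}K^{-(1-\tau)r/(1+\rho(r-1))}.$$

Fix $r$ large and $\tau$ small. For large $K$, this is at most $e^{-R^2/2}$ with $R=s_1\sqrt{2\ln K}$.

Suppose $\mathbb P_j(F_k)\le e^{-a^2/2}$ with $a>\mu$. Hölder's inequality at order $\alpha=a/\mu$ gives

$$\mathbb P_{j+1}(F_k)\le\big(e^{\alpha\mu^2/2}\,\mathbb P_j(F_k)\big)^{1-1/\alpha}\le e^{-(a-\mu)^2/2}.$$

After $N$ steps, $\mathbb P(F_k)\le e^{-(R-N\mu)^2/2}\to0$, uniformly in $k$. Since $\beta$ is arbitrary, $\mathrm{Acc}\to0$.

### D.4 The Within-Class Bound

Fix a class and drop its index. The variable $\xi_i$ is independent of $\theta$ and of all other records. Comparing the output with the output after deleting record $i$ therefore gives

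$$I(\xi_i;O\mid\theta)\le I(\xi_i;O\mid\theta,\text{other records})\le\mu^2/2.$$

A law with mean $a$ has KL divergence at least $\|a\|^2/2$ from $\gamma$. Thus $\mathbb E\|\mathbb E[\xi_i\mid\theta,O]\|^2\le\mu^2$.

Let $f_O$ be the posterior density of $\theta$ with respect to $\gamma$. Differentiating the Gaussian density of the records in $\theta$ gives

$$\nabla\ln f_O(\theta)=\sqrt{\frac\rho{1-\rho}}\sum_{i=1}^N\mathbb E[\xi_i\mid\theta,O].$$

The log-Sobolev and Cauchy–Schwarz inequalities yield $I(\theta;O)\le\rho N^2\mu^2/(2(1-\rho))$. By entropy decay, a fresh feature $x^{(k)}$ of any class $k$ satisfies

$$I(x^{(k)};O)\le\frac{\rho^2N^2\mu^2}{2(1-\rho)}.$$

Taking $\mathrm{law}(O)\otimes\gamma$ as a reference measure shows that $I(y;O,x)\le K^{-1}\sum_kI(x^{(k)};O)$. Fano's inequality, $\mathrm{Acc}\cdot\ln K\le I(y;O,x)+\ln2$, completes part (b). ∎

## Appendix E: Proof of Theorem 3.4

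**The limit $d\to\infty$.** Keep $K,N,T$ fixed. Condition on $y$, $x$, the sampling choices and the Gram matrix of all features. The part of the feature release orthogonal to $x$, rescaled, has the law of $AQ+G$. Here $\|A\|_F$ is bounded independently of $d$, $Q$ is a Haar orthogonal transformation of $x^\perp$, and $G$ is standard Gaussian.

Its chi-square divergence from $G$ is $\mathbb Ee^{\langle AQ,AQ'\rangle}-1$, with $Q'$ an independent copy. The exponent is bounded and has second moment $\|A^\top A\|_F^2/(d-1)\to0$. This part of the release can therefore be replaced by pure noise, at total variation cost $o(1)$.

The projection of a clipped training feature on $x/\|x\|$ tends in probability to $\rho$ for class $y$, and to 0 for other classes. Up to independent noise, the observations thus converge in total variation to

$$u_t=\frac{\rho\,c_{ty}}{\sigma_x}+\mathcal N(0,1),\qquad l_{tk}=\frac{c_{tk}}{\sigma_y}+\mathcal N(0,1),\qquad t\in[T],\ k\in[K].$$

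The counts $c_{tk}\sim\mathrm{Bin}(N,m/n)$ and all the noises are independent.

**The limit $K\to\infty$.** Let $r$ be the joint density of $(u_t,l_{ty})$ divided by the product of its marginals. Put $i_k=\sum_t\ln r(u_t,l_{tk})$. Given $y=k$, the observations have density $e^{i_k}$ with respect to a product law that does not depend on $k$. As in channel coding, a change of measure and a union bound show that, for every $a$, the best accuracy satisfies

$$\mathbb P(i_y>a)-Ke^{-a}\le\mathrm{Acc}\le\mathbb P(i_y>a)+e^a/K. \tag{11}$$

Let $q=Nm/n=N\nu/\sqrt T$, and define

$$w_1(u)=e^{\rho u/\sigma_x-\rho^2/(2\sigma_x^2)}-1,\qquad w_2(l)=e^{l/\sigma_y-1/(2\sigma_y^2)}-1.$$

A count equal to $j$ has probability at most $q^j$. Its likelihood ratio against the standard Gaussian has norm at most $e^{Cj^2}$ in any fixed Gaussian $L^p$ space with $p<\infty$. Since $T\ge K$ and $N=O(\sqrt{\ln K})$, we have $qe^{O(N)}\to0$. Hence $\sum_{j=2}^Nq^je^{Cj^2}=O(q^2)$.

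Relative to the Gaussian, and up to $O(q^2)$ in each such space, the two marginal densities are $1+qw_1$ and $1+qw_2$. The joint density is $1+q(w_1+w_2+w_1w_2)$. The marginal densities are at least $1-q$, so

$$r-1=q\,w_1w_2+O(q^2).$$

For all $r\ge0$ we have $r\ln r=(r-1)+\frac12(r-1)^2+O(|r-1|^3)$ and $r\ln^2r\le(r-1)^2$. Integrating against the product of the marginals gives

$$\mathbb Ei_y=(1+o(1))\tfrac12N^2\nu^2(e^{\rho^2/\sigma_x^2}-1)(e^{1/\sigma_y^2}-1)=(s^2\chi^2+o(1))\ln K,$$

and $\operatorname{Var}i_y=O(\ln K)$. Chebyshev's inequality and (11) prove the threshold.

**Optimization.** Write $A=1/\sigma_x^2$ and $B=1/\sigma_y^2$. Every pair $A,B>0$ arises from (4). The ratio $(e^B-1)/(e^{A+B}-1)$ increases strictly to $e^{-A}$ as $B\to\infty$. The function $(e^{\rho^2A}-1)e^{-A}$ is maximized at $e^{\rho^2A}=1/(1-\rho^2)$, where it equals $\rho^2(1-\rho^2)^{1/\rho^2-1}$. This gives $s_{\rm mix}$. Finally,

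$$2\ln\frac{s_{\rm mix}}{s^*}=1-\sum_{j\ge1}\frac{\rho^{2j}}{j(j+1)}-\ln\bar\rho.$$

This is positive, and it decreases on $[1/2,1)$. On $(0,1/2)$ its derivative is at least $1/(1-\rho)-\rho/(1-\rho^2)>0$. Its value at $\rho=1/2$ is $\ln(128/27)$. ∎

## Appendix F: Proof of Proposition 4.1

Let $S$ have $n/K$ records per class, rounded to integers, with the features of each class all equal to one unit vector. Let $S'$ add a record of class 1 whose unit feature $x_0$ is orthogonal to all the others. Multiply the released rows by $m=\nu\sqrt n$.

Let $a_t$ indicate that the first label coordinate of row $t$ exceeds $m/(2Kp)$. When class 1 is selected, this coordinate has mean $(1+o(1))m/(Kp)$ and variance $O(m)$. Otherwise it is $\mathcal N(0,\sigma_y^2)$. Hence $\mathbb P(a_t=1)\to p$ on both datasets. Given that $x_0$ is included, $\mathbb P(a_t=1)\to1$.

Let $z_t$ be the projection of the feature of row $t$ on $x_0$, and set

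$$Y_t=a_t\big(e^{(z_t-1/2)/\sigma_x^2}-1\big),\qquad V=e^{1/\sigma_x^2}-1.$$

Given the sampling and the label noise, the expression in parentheses has mean $V$ if $x_0$ is included. Otherwise it has mean 0 and variance $V$. So $\mathbb EY_t=0$ on $S$, and $\mathbb EY_t=(1+o(1))Vm/n$ on $S'$.

On both datasets the $Y_t$ are i.i.d., with variance tending to $pV$ and bounded third absolute moments. By Lyapunov's theorem, $\sum_tY_t/\sqrt{TpV}$ converges to $\mathcal N(0,1)$ on $S$ and to $\mathcal N(\nu\sqrt{V/p},1)$ on $S'$.

For the upper bound, reveal all class selections, which are independent of the data. With probability $1-o(1)$, the class of the added record is selected in $T'=(1+o(1))pT$ rows. Each such row is a Poisson-subsampled Gaussian mechanism with rate $q'=m/(np)$ and $1/\sigma^2=1/\sigma_x^2+1/\sigma_y^2$.

By [18, Theorem 5], in the corrected form quoted in [2], the composition of $T'$ such mechanisms is asymptotically GDP with parameter $(\lim q'\sqrt{T'})\sqrt{e^{1/\sigma^2}-1}$. Here $q'\sqrt{T'}\to\nu/\sqrt p$, so by (4) the parameter is $\mu/\sqrt p$. ∎
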